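# PERTURBED PROXIMAL POINT ALGORITHMS WITH POLYHEDRAL FUNCTIONS FOR GENERALIZED MIXED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Jeong's perturbed proximal point algorithm replaces the convex term $\phi(\cdot,y)$ of a mixed variational inequality by approximations whose resolvents are assumed to be Lipschitz in $y$ with one constant $\mu$. We ask whether polyhedral approximations of this kind exist. In a separable Hilbert space they always do, with exactly the constant of $\phi$. In dimension at least two, however, the directions of their cells must in general vary with $y$. For a rotating friction term, every approximation of small error $\varepsilon$ with a fixed mesh, fixed slopes or a fixed constraint matrix has constant at least $1/(17\varepsilon)$. The order $1/\varepsilon$ is attained, on bounded sets, for all families with uniformly bounded domains in finite dimensions.

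*Key words and phrases:* mixed variational inequalities, resolvent operator, polyhedral functions, perturbed algorithms.

## 1. Introduction

Hassouni and Moudafi [7] studied a resolvent method for mixed variational inequalities in which the convex term is replaced at each step by an approximation. Ding [6] and Jeong [8] allowed this term, $\phi(\cdot,y)$, to depend on the unknown. Existence and convergence then rest on the condition
$$\|J_\rho^{\partial\phi(\cdot,x)}(z)-J_\rho^{\partial\phi(\cdot,y)}(z)\|\le\mu\|x-y\|\quad\text{for all }x,y,z,$$
with $\mu$ small. Theorem 3.4 of [8] assumes that every approximation $\phi_n$ satisfies it too, but no such $\phi_n$ is constructed there. The natural candidates are maxima of finitely many affine functions, for which each step is a finite quadratic program. This leads to the question of the present paper:

*If $\phi$ satisfies the resolvent condition, is it a limit of polyhedral functions satisfying it with the same $\mu$?*

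A single convex function is easily approximated by cutting planes [9]. The difficulty is the dependence on the parameter. For example, the resolvents of $|x_2|$ and $|x_2\cos t-x_1\sin t|$ differ by $1$ at some point, however small $t\ne0$ is.

The closest results known to us concern a given polyhedral family. Yen [12] proved that the projection onto a polyhedron is Lipschitz in the right-hand sides. Bednarczuk and Rutkowski [1] obtained local Lipschitz estimates for moving normals under hypotheses that include a constant rank condition. The constants in these results depend on the polyhedra and are not controlled under refinement. Rieger [11] constructs convergent polytope approximations of convex bodies in the Hausdorff distance, which controls projections only with exponent $1/2$.

We answer the question affirmatively in every separable Hilbert space, by constructing polyhedral approximation operators that are nonexpansive for the uniform distance between resolvents (Theorems 3.1 and 3.2). The cutting planes are placed on a net in general position. Perturbing a net to exclude flat simplices is an idea from Delaunay meshing; see [3].

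We then consider discretizations whose cell directions come from a finite set independent of the parameter, as in Yen's setting. They obey a splitting identity (Theorem 3.3). In dimension at least two it can force the constant to grow like the reciprocal of the error (Theorem 3.4), and this order is sharp for uniformly bounded domains (Theorem 3.5). For suitable data, the discretized iteration then has two fixed points or a cycle (Theorem 3.6). This obstruction differs from that of Choné and Le Meur [4], which concerns a single convex function and meshes whose directions are restricted throughout the refinement. Here the directions may be chosen afresh for every $n$.

## 2. Preliminaries

Let $H$ be a real Hilbert space, and let $\Gamma(H)$ be the set of proper convex lower semicontinuous functions on $H$. We write $B_r$ for the closed ball of radius $r$ about $0$, $I_K$ for the indicator function of $K$, and $f^*$ for the conjugate of $f$.

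Let $\phi(\cdot,y)\in\Gamma(H)$ for each $y\in H$. The problem in [8] involves mappings $N,T,A,g$. The set-valued mappings $T$ and $A$ are assumed there to be Lipschitz with respect to $\sup\{\|a-b\|:a\in U,\ b\in V\}$. Applied to two equal arguments, this makes them single-valued. We therefore put $F(x)=N(T(x),A(x))$, and the problem is to find $x\in H$ such that
$$\langle F(x),y-g(x)\rangle\ge\phi(g(x),x)-\phi(y,x),\qquad\forall y\in H.\tag{2.1}$$

**DEFINITION 2.1.** For $f,f_1,f_2\in\Gamma(H)$, put
$$J_f=(I+\partial f)^{-1},\qquad d(f_1,f_2)=\sup_{z\in H}\|J_{f_1}z-J_{f_2}z\|\in[0,\infty].$$

Fix $\rho>0$. The resolvent condition reads
$$d(\rho\phi(\cdot,x),\rho\phi(\cdot,y))\le\mu\|x-y\|,\qquad\forall x,y\in H.\tag{2.2}$$
The remaining hypotheses of [8, Theorem 3.2] give, by the estimates (3.8)–(3.10) there,
$$\theta:=\mu+2\operatorname{Lip}(I-g)+\operatorname{Lip}(I-\rho F)<1.\tag{2.3}$$
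By [8, Theorem 3.1], the solutions of (2.1) are the fixed points of
$$\Phi(x)=x-g(x)+J_{\rho\phi(\cdot,x)}(g(x)-\rho F(x)).\tag{2.4}$$
Since resolvents are nonexpansive, (2.2) and (2.3) make $\Phi$ a $\theta$-contraction.

**DEFINITION 2.2.** A function is *max-affine* if it is the maximum of finitely many continuous affine functions. A function $\psi\in\Gamma(\mathbb R^m)$ is *polyhedral* if its epigraph is a polyhedron. Its *cells* are the nonempty sets
$$\operatorname{argmin}(\psi-\langle p,\cdot\rangle)=\{x:p\in\partial\psi(x)\},\qquad p\in\mathbb R^m.$$
The *direction* of a cell is the linear subspace parallel to its affine hull. A family of polyhedral functions has *fixed directions* if only finitely many subspaces occur as directions of cells of its members.

**Special cases**

(1) Fix a matrix $W$. The proper functions
$$\psi(x)=\inf_w\{\langle c,(x,w)\rangle:W(x,w)\le b\},$$
with $b$ and $c$ arbitrary, have fixed directions. Indeed, a cell is the projection of a face of $\{W(x,w)\le b\}$, and the direction of a face is the kernel of a submatrix of $W$.

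(2) Max-affine functions with slopes in a fixed finite set belong to case (1).

(3) So do convex piecewise affine functions on a fixed finite mesh with nodes $x_i$, since they have the form $\min\{\sum w_ic_i:\sum w_ix_i=x,\ \sum w_i=1,\ w\ge0\}$.

We use the following facts of Moreau [10]. The mapping $J_f$ is the gradient of $E_f=(f+\frac12\|\cdot\|^2)^*$, the mapping $2J_f-I$ is nonexpansive, and $J_{f^*}=I-J_f$. The next two lemmas are also standard.

**LEMMA 2.1.** *Let $f_1,f_2\in\Gamma(H)$.*

(a) *If $\tau\ge1$, then $d(\tau f_1,\tau f_2)\le\tau d(f_1,f_2)$.*

(b) *If $f_1,f_2$ have the same domain $Q$, then*
$$d(f_1,f_2)\le\operatorname{Lip}_Q(f_1-f_2),\qquad d(f_1,f_2)^2\le2\sup_Q|f_1-f_2|.$$

PROOF. (a) The points $x_i=J_{\tau f_i}z$ satisfy $x_i=J_{f_i}(z/\tau+(1-1/\tau)x_i)$. Hence $\|x_1-x_2\|\le d(f_1,f_2)+(1-1/\tau)\|x_1-x_2\|$.

(b) For $x_i=J_{f_i}z$, adding the two subgradient inequalities gives $\|x_1-x_2\|^2\le(f_2-f_1)(x_1)-(f_2-f_1)(x_2)$. ∎

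**LEMMA 2.2.** *If $\psi\in\Gamma(\mathbb R^m)$ is polyhedral, then $J_\psi$ is affine on each chamber of some finite hyperplane arrangement. Its Jacobian on a chamber is the orthogonal projection onto the direction of a cell.*

PROOF. Write $\psi$ as a max-affine function plus the indicator of a polyhedron. A nonempty set $S$ on which the active pieces and constraints are prescribed is relatively open in an affine space, with direction $V$, say. On $S$, the subdifferential is a fixed polyhedron $S^*$ contained in a translate of $V^\perp$. The finitely many polyhedra $\overline S+S^*$ cover $\mathbb R^m$. On each of them $J_\psi(x+p)=x$, so $J_\psi$ is affine there, with linear part the projection onto $V$. If $z$ is an interior point and $p=z-J_\psi z$, then the cell $\{x:J_\psi(x+p)=x\}$ agrees with $J_\psi z+V$ near $J_\psi z$. ∎

**LEMMA 2.3.** *For every $M>0$ there are $\kappa>0$ and a locally finite set $\Lambda\subset\mathbb R^m$, meeting every closed unit ball, such that*
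$$\Big\|\sum_{i=1}^ks_i(\zeta_i-\zeta_0)\Big\|\ge\kappa\sum_{i=1}^k|s_i|,\qquad\forall s\in\mathbb R^k,$$
*whenever $k\le m$ and $\zeta_0,\dots,\zeta_k$ are distinct points of $\Lambda$ at mutual distances at most $M$.*

PROOF. Take $q>M$ and finitely many cosets $a_j+q\mathbb Z^m$ whose union meets every ball of radius $1/2$. Affine dependence of at most $m+1$ points from distinct cosets is a proper algebraic condition on $(a_j)$. There are countably many such conditions, so we can avoid all of them by moving each $a_j$ less than $1/2$. Let $\Lambda$ be the resulting union. The configurations in the statement use distinct cosets, so they are affinely independent. Up to translation there are only finitely many of them. ∎

## 3. Main Results

We first estimate how the resolvent of a cutting-plane model moves. For $0<\eta<1/2$ and $\beta,r>0$, let $\mathcal E$ be the convex set of smooth functions $E$ on $\mathbb R^m$ such that
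$$\eta I\le D^2E\le(1-\eta)I,\qquad\|D^3E\|\le\beta,$$
and $E-\frac14\|\cdot\|^2$ agrees outside $B_r$ with an affine function. For $E\in\mathcal E$ and a finite set $Z\subset\mathbb R^m$, put $X=\nabla E$, $Y=I-X$ and
$$\ell_\zeta(x)=\langle Y(\zeta),x\rangle-E(\zeta)+\tfrac12\|X(\zeta)\|^2,\qquad\psi_E=\max_{\zeta\in Z}\ell_\zeta.\tag{3.1}$$

**LEMMA 3.1.** *There is a constant $C=C(m,\eta)$ with the following property. For every sufficiently small $h>0$ there is a finite set $Z$ such that, for all $E,E_0,E_1\in\mathcal E$,*

(a) $\|J_{\psi_E}z-\nabla E(z)\|\le2h$ *for $z\in B_r$;*

(b) $d(\psi_{E_0},\psi_{E_1})\le\|\nabla u\|_\infty+Ch\|D^2u\|_\infty$, *where $u=E_1-E_0$.*

PROOF. Take $\Lambda$ and $\kappa$ from Lemma 2.3 with $M=4/\eta^3$. Let $Z=h\Lambda\cap B_{r+1}$, where $h+2h/\eta^2\le1$ and $\beta M^2h\le\eta\kappa$.

*Step 1: accuracy.* The mapping $X$ is a bijection with
$$\eta\|\zeta-\zeta'\|\le\|X(\zeta)-X(\zeta')\|\le\|\zeta-\zeta'\|.$$
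The function $f=E^*-\frac12\|\cdot\|^2$ satisfies $\eta I\le D^2f\le\eta^{-1}I$, and $\ell_\zeta$ is its tangent at $X(\zeta)$. Thus
$$\frac\eta2\|x-X(\zeta)\|^2\le f(x)-\ell_\zeta(x)\le\frac1{2\eta}\|x-X(\zeta)\|^2.\tag{3.2}$$
Call $\zeta\in Z$ *active* at $x$ if $\ell_\zeta(x)=\psi_E(x)$. By (3.2), $\zeta$ is active at $X(\zeta)$. Hence $Y(\zeta)\in\partial\psi_E(X(\zeta))$, that is, $J_{\psi_E}\zeta=X(\zeta)$. Both mappings are nonexpansive, and every point of $B_r$ is within $h$ of $Z$. This proves (a).

*Step 2: active points are close together.* Suppose that some $\zeta\in Z\cap B_r$ is active at $x$. We claim that
$$\|x-X(\zeta')\|\le Mh,\qquad\|\zeta'-\zeta''\|\le Mh\tag{3.3}$$
for all $\zeta',\zeta''$ active at $x$.

The set where $\zeta$ is active is convex and contains $X(\zeta)$. If $\|x-X(\zeta)\|\ge2h/\eta$, it therefore contains a point $x'=X(y)$ at distance exactly $2h/\eta$ from $X(\zeta)$. Since $\|y-\zeta\|\le2h/\eta^2$, some $\xi\in Z$ is within $h$ of $y$. Then (3.2) gives
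$$2h^2/\eta\le f(x')-\ell_\zeta(x')\le f(x')-\ell_\xi(x')\le h^2/(2\eta),$$
a contradiction. So $\|x-X(\zeta)\|<2h/\eta$. By (3.2) again, $\|x-X(\zeta')\|\le2h/\eta^2$ for every active $\zeta'$, and (3.3) follows.

*Step 3: the velocity of the resolvent.* Let $E_t=E_0+tu$ for $0\le t\le1$. Fix $z\in\mathbb R^m$ and put $x(t)=J_{\psi_{E_t}}z$. The coefficients in (3.1) are polynomials in $t$, so $x(t)$ is continuous and semialgebraic. By Carathéodory's theorem, for each $t$ there are active points $\zeta_0,\dots,\zeta_k$ such that the vectors $Y_i=\zeta_i-\nabla E_t(\zeta_i)$ are affinely independent and
$$z-x=\sum\lambda_iY_i,\qquad\lambda_i\ge0,\quad\sum\lambda_i=1.\tag{3.4}$$
The set of $t$ for which a given choice works is semialgebraic. Semialgebraic subsets of $\mathbb R$ are finite unions of intervals and points, and semialgebraic functions of one variable are piecewise $C^1$ [2]. Hence, apart from finitely many points, $[0,1]$ is a finite union of open intervals on each of which one choice works and $x$ and the $\lambda_i$ are $C^1$.

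Work on one such interval, and put
$$X_i=\zeta_i-Y_i,\qquad w=\nabla u(\zeta_0),\qquad\delta=\dot x-w,$$
$$\bar u(\zeta)=u(\zeta)-u(\zeta_0)-\langle w,\zeta-\zeta_0\rangle,\qquad V=\operatorname{span}\{Y_i-Y_0\}.$$
The total derivative of $\ell_{\zeta_i}(x(t))$ with respect to $t$ is
$$\langle Y_i,\dot x\rangle-u(\zeta_i)-\langle\nabla u(\zeta_i),x-X_i\rangle,$$
and it is the same for all $i$. Subtracting the expression for $i=0$ and using $X_i+Y_i=\zeta_i$, we get
$$\langle Y_i-Y_0,\delta\rangle=\bar u(\zeta_i)+\langle\nabla\bar u(\zeta_i),x-X_i\rangle.\tag{3.5}$$
Differentiating (3.4) gives
$$\delta-\sum\lambda_i\nabla\bar u(\zeta_i)\in V.\tag{3.6}$$

Suppose first that all the $\zeta_i$ lie outside $B_r$. Then $\bar u$ vanishes outside $B_r$, so (3.5) and (3.6) give $\delta\in V^\perp\cap V=\{0\}$.

Otherwise (3.3) applies. Put $U=\|D^2u\|_\infty$. The right side of (3.5) has absolute value at most $2M^2h^2U$. Taylor's formula, the bound $I-D^2E_t(\zeta_0)\ge\eta I$ and Lemma 2.3 give
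$$\Big\|\sum_{i\ge1}s_i(Y_i-Y_0)\Big\|\ge\Big(\eta\kappa h-\frac{\beta M^2h^2}2\Big)\sum|s_i|\ge\frac{\eta\kappa h}2\sum|s_i|.$$
So the component of $\delta$ in $V$ has norm at most $4M^2hU/(\eta\kappa)$. By (3.6), its component in $V^\perp$ has norm at most $MhU$.

In both cases $\|\dot x\|\le\|\nabla u\|_\infty+ChU$ with $C=M+4M^2/(\eta\kappa)$. Integration over $[0,1]$ proves (b). ∎

**THEOREM 3.1.** *Let $H$ be separable. There are mappings $\Pi_n$, $n\ge1$, from $\Gamma(H)$ to the max-affine functions, with a bound on the number of pieces depending only on $n$, such that*
$$d(\Pi_nf_1,\Pi_nf_2)\le d(f_1,f_2)\qquad\text{and}\qquad\lim_{n\to\infty}\|J_{\Pi_nf}z-J_fz\|=0$$
*for all $f,f_1,f_2\in\Gamma(H)$ and $z\in H$.*

PROOF. Let $H_n$ be increasing finite-dimensional subspaces with dense union, and let $P_n$ be the orthogonal projections onto them. Fix $n$, put $\eta=1/(n+3)$, and identify $H_n$ with $\mathbb R^m$.

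Let $\omega$ be a smooth probability density supported in $B_\eta$. Choose a smooth $\chi:H_n\to[0,1]$, equal to $1$ on $B_n$ and supported in some $B_r$, with
$$\|z\|\,\|\nabla\chi(z)\|\le\eta/3,\qquad\|z\|^2\|D^2\chi(z)\|\le\eta/3.$$
A fixed cutoff function of $b^{-1}\log(\|z\|/n)$ has these properties for large $b$. For a $C^1$ function $w$ on $H_n$, let $v=w*\omega$, let $v_1$ be the first order Taylor polynomial of $v$ at $0$, and put
$$\mathcal Lw=v_1+\chi(v-v_1).$$
The operator $\mathcal L$ is linear, and
$$\nabla\mathcal Lw=(1-\chi)\nabla v(0)+\chi\nabla v+(v-v_1)\nabla\chi.$$
We have $|v-v_1|\le2\|z\|\,\|\nabla v\|_\infty$. We also have $|v-v_1|\le\frac12\|z\|^2\|D^2v\|_\infty$ and $\|\nabla(v-v_1)\|\le\|z\|\,\|D^2v\|_\infty$. The product rule therefore gives
$$\|\nabla\mathcal Lw\|_\infty\le(1+\eta)\|\nabla w\|_\infty,\qquad\|D^2\mathcal Lw\|_\infty\le(1+\eta)\operatorname{Lip}(\nabla w).\tag{3.7}$$
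Placing one derivative on $\omega$, we also find a constant $\beta$, depending only on $\omega$ and $\chi$, such that
$$\|D^2\mathcal Lw\|_\infty\le\beta\|\nabla w\|_\infty,\qquad\|D^3\mathcal Lw\|_\infty\le\beta\operatorname{Lip}(\nabla w).\tag{3.8}$$

For $f\in\Gamma(H)$, let $w_f$ be the restriction of $E_f-\frac14\|\cdot\|^2$ to $H_n$. Its gradient $P_n(J_f-\frac12I)$ is $\frac12$-Lipschitz. Put
$$\widetilde E_f=\tfrac14\|\cdot\|^2+(1-3\eta)\mathcal Lw_f.$$
Since $(1-3\eta)(1+\eta)\le1-2\eta$, (3.7) and (3.8) show that $\widetilde E_f\in\mathcal E$. They also show that $u=\widetilde E_{f_1}-\widetilde E_{f_2}$ satisfies
$$\|\nabla u\|_\infty\le(1-2\eta)d(f_1,f_2),\qquad\|D^2u\|_\infty\le\beta d(f_1,f_2).$$
Apply Lemma 3.1 with $h\le\eta$ so small that $C\beta h\le2\eta$, and define
$$\Pi_nf=\psi_{\widetilde E_f}\circ P_n.$$
We have $J_{\psi\circ P_n}z=J_\psi P_nz+z-P_nz$. Hence Lemma 3.1(b) gives $d(\Pi_nf_1,\Pi_nf_2)\le d(f_1,f_2)$.

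Finally, let $\|z\|<n$ and $z_n=P_nz$. Near $z_n$ we have $\mathcal Lw_f=w_f*\omega$, so
$$\|\nabla\widetilde E_f(z_n)-P_nJ_fz_n\|\le\eta/2+3\eta(\|J_f0\|+\|z\|/2).$$
Together with Lemma 3.1(a), this gives
$$\|J_{\Pi_nf}z-J_fz\|\le2\|z-P_nz\|+\|J_fz-P_nJ_fz\|+3\eta(1+\|J_f0\|+\|z\|),$$
which tends to $0$ as $n\to\infty$. ∎

Put $\phi_n(\cdot,y)=\rho^{-1}\Pi_n(\rho\phi(\cdot,y))$. With this choice, Algorithm 3.3 of [8] takes the following form.

**Algorithm 3.1**

Start from any $x_1\in H$. Given $x_n$, write $\rho\phi_n(\cdot,x_n)=\max_i(\langle p_i,\cdot\rangle-c_i)$ and $z_n=g(x_n)-\rho F(x_n)$. Choose $\lambda$ in the unit simplex minimizing
$$\tfrac12\Big\|z_n-\sum\lambda_ip_i\Big\|^2+\sum\lambda_ic_i,$$
and set
$$x_{n+1}=x_n-\rho F(x_n)-\sum\lambda_ip_i+e_n,$$
where $e_n\in H$ is an error term.

**THEOREM 3.2.** *Let $H$ be separable and let $\phi$ satisfy (2.2). Then every $\phi_n$ satisfies (2.2) with the same $\rho$ and $\mu$, and the resolvents of $\phi_n(\cdot,y)$ with parameter $\rho$ converge pointwise to those of $\phi(\cdot,y)$.*

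*If (2.3) also holds, then the problem (2.1) for $\phi_n$ has a unique solution $x_n^*$, and $x_n^*$ converges strongly to the solution $x^*$ for $\phi$. If moreover $\|e_n\|\to0$, then Algorithm 3.1 converges strongly to $x^*$.*

PROOF. The first assertion follows from Theorem 3.1. The rest is the contraction argument of [8]. The mappings $\Phi_n$ given by (2.4) for $\phi_n$ are $\theta$-contractions, and $\varepsilon_n=\|\Phi_n(x^*)-x^*\|\to0$. Hence $\|x_n^*-x^*\|\le\varepsilon_n/(1-\theta)$. The quadratic program in Algorithm 3.1 is the dual of the proximal problem, so $x_{n+1}=\Phi_n(x_n)+e_n$. Therefore
$$\|x_{n+1}-x^*\|\le\theta\|x_n-x^*\|+\varepsilon_n+\|e_n\|,$$
and $x_n\to x^*$. ∎

**REMARK 3.1.** Theorem 3.1 is an existence result. Forming $\Pi_nf$ uses values of $E_f$, and we make no claim that the number of pieces is economical.

The slopes in (3.1) move with $f$. We now show that such motion cannot in general be avoided.

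**THEOREM 3.3.** *Let $\{\psi_t:|t|\le1\}$ be polyhedral functions on $\mathbb R^m$ with fixed directions, and suppose that $d(\psi_s,\psi_t)\le L|s-t|$. Put $J_t=J_{\psi_t}$ and $E_t=E_{\psi_t}-E_{\psi_t}(0)$. Then, for almost every $t$, the derivative $\partial_tE_t$ exists everywhere and equals $a+b$, where*
$$|a(z)-a(z')|\le L\|J_tz-J_tz'\|,$$
$$|b(z)-b(z')|\le L\|(I-J_t)z-(I-J_t)z'\|\tag{3.9}$$
*for all $z,z'\in\mathbb R^m$.*

PROOF. The quotients $(E_s-E_t)/(s-t)$ are $L$-Lipschitz and vanish at $0$. In particular, $t\mapsto E_t(z)$ is Lipschitz for each $z$. For almost every $t\in(-1,1)$ the quotients converge at all rational points as $s\to t$. They then converge locally uniformly to an $L$-Lipschitz function $u$. Fix such a $t$.

*Step 1: $u$ is affine on every connected open set $\Omega$ on which $J_t$ is affine.* By Lemma 2.2, the Jacobians of all the $J_s$ belong almost everywhere to one finite set of orthogonal projections. Choose $\gamma>0$ such that distinct members of this set are at least $\gamma$ apart in the Hilbert–Schmidt norm $|\cdot|$. Let $P$ be the Jacobian of $J_t$ on $\Omega$. Every orthogonal projection $P'$ satisfies
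$$|P'-P|^2=\operatorname{tr}[(I-2P)(P'-P)].$$
For $0\le\chi\in C_c^\infty(\Omega)$, integration by parts therefore gives
$$\sigma(s):=\int\chi|DJ_s-P|^2=\int(E_s-E_t)\operatorname{tr}[(I-2P)D^2\chi].$$
The function $\sigma$ is nonnegative, vanishes at $t$, and is differentiable at $t$. So $\sigma(s)=o(|s-t|)$, and
$$\int\chi|D^2(E_s-E_t)|\le\sigma(s)/\gamma=o(|s-t|).$$
Thus $D^2u=0$ in $\Omega$ in the sense of distributions.

*Step 2: the field $\xi=DJ_t\,\nabla u$ is a gradient.* By Step 1, $\xi$ is constant on each chamber given by Lemma 2.2. Consider two chambers that share a facet with unit normal $\mathbf n$. Let $P_\pm$ and $w_\pm$ be the values of $DJ_t$ and $\nabla u$ on them. Continuity of $u$ makes $w_+-w_-$ a multiple of $\mathbf n$. Continuity of $J_t$ and symmetry of $P_\pm$ give $P_+-P_-=c\,\mathbf n\mathbf n^T$ for some $c$.

If $c=0$, Step 1 applies across the facet, and $\xi$ has no jump. If $c\ne0$, applying the identity $P_+^2=P_+$ to $\mathbf n$ shows that $P_-\mathbf n$ is a multiple of $\mathbf n$. Then so is the jump
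$$\xi_+-\xi_-=P_-(w_+-w_-)+c\langle\mathbf n,w_+\rangle\mathbf n.$$
All jumps are normal, so the distributional curl of $\xi$ vanishes. Hence $\xi=\nabla a$ for a Lipschitz function $a$. Put $b=u-a$.

*Step 3: the estimates.* On a closed chamber where $\nabla u=w$, we have
$$a(z)-a(z')=\langle w,J_tz-J_tz'\rangle,\qquad\|w\|\le L.$$
So the change of $a$ along any polygonal path is at most $L$ times the length of the image of the path under $J_t$.

Given $z$ and $z'$, divide the segment from $J_tz$ to $J_tz'$ by consecutive points $x_0,\dots,x_k$ so that $\psi_t$ is affine on each $[x_{j-1},x_j]$. A subgradient $p_j$ at the midpoint of this piece is a subgradient on the whole piece. Since subdifferentials are convex, $J_t$ maps the path through
$$z,\ x_0+p_1,\ x_1+p_1,\ x_1+p_2,\ \dots,\ x_k+p_k,\ z'$$
monotonically onto the segment. This proves the estimate for $a$. The same argument for the polyhedral function $\psi_t^*$, whose resolvent is $I-J_t$, proves the estimate for $b$. ∎

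Now let $m\ge2$, and let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors. Consider a friction term with a rotating direction on the unit ball:
$$f_t(x)=|\langle x,\nu_t\rangle|+I_{B_1}(x),\qquad\nu_t=-\sin t\,\mathbf e_1+\cos t\,\mathbf e_2.$$

**THEOREM 3.4.** *We have $d(f_s,f_t)\le\sqrt2|s-t|$. Let $0<\varepsilon\le1/20$, and let $\{\psi_t:|t|\le1\}$ be polyhedral functions with fixed directions such that*
$$\|J_{\psi_t}z-J_{f_t}z\|\le\varepsilon\qquad\text{for }|t|\le1,\ z\in B_1.\tag{3.10}$$
*If $d(\psi_s,\psi_t)\le L|s-t|$ for all $s,t\in[-1,1]$, then $L\ge1/(17\varepsilon)$.*

PROOF. Fix $z$. Let $c(t)$ be the point of $[-1,1]$ nearest to $\langle z,\nu_t\rangle$, and put $y(t)=z-c(t)\nu_t$. This is the resolvent of $|\langle\cdot,\nu_t\rangle|$ at $z$. The subdifferential of that function is unchanged by positive scaling of the point, so
$$J_{f_t}z=y/\max(1,\|y\|).$$
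For almost every $t$,
$$\|\dot y\|^2=\dot c^2+c^2\le\langle z,\dot\nu_t\rangle^2+1=\langle y,\dot\nu_t\rangle^2+1\le\|y\|^2+1.$$
Hence the speed of $J_{f_t}z$ is at most $\|\dot y\|/\max(1,\|y\|)\le\sqrt2$.

On $B_1$, the mapping $J_{f_t}$ is the orthogonal projection onto $\nu_t^\perp$. It has the potential $E_t^0(z)=\frac12\|z\|^2-\frac12\langle z,\nu_t\rangle^2$. For $i,j=\pm1$, put
$$z_{ij}=(i\mathbf e_1+j\mathbf e_2)/\sqrt2,\qquad\Delta(E)=\sum_{i,j}ij\,E(z_{ij}).$$
Then $\Delta(E_t^0)=\sin2t$. We use the notation of Theorem 3.3. Integrating (3.10) along two opposite sides of the square gives
$$|\Delta(E_t)-\sin2t|\le2\sqrt2\,\varepsilon.$$
By (3.10) again, each of the distances
$$\|J_tz_{i,1}-J_tz_{i,-1}\|,\qquad\|(I-J_t)z_{1,j}-(I-J_t)z_{-1,j}\|$$
is at most $\sqrt2|t|+2\varepsilon$. By (3.9), the first two control $\Delta(a)$ and the other two control $\Delta(b)$. Thus, for almost every $t$,
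$$\Big|\frac d{dt}\Delta(E_t)\Big|\le4L(\sqrt2|t|+2\varepsilon).$$
Integration over $[-3\varepsilon,3\varepsilon]$ yields
$$6\varepsilon\le2\sin6\varepsilon-4\sqrt2\,\varepsilon\le4(9\sqrt2+12)L\varepsilon^2\le99L\varepsilon^2.$$
Hence $L\ge1/(17\varepsilon)$. ∎

**REMARK 3.2.** Take $\rho=1$ and $\phi(\cdot,y)=f_{cy_1}$ with $c>0$. Then (2.2) holds with $\mu=\sqrt2c$, which can be arbitrarily small. Suppose that each family $\{\phi_n(\cdot,y)\}_y$ has fixed directions and that the resolvents converge pointwise to those of $\phi$. If the $\phi_n$ satisfied (2.2) with any common constant, equicontinuity would make the convergence uniform on compact sets, contradicting Theorem 3.4. So no such discretization of this $\phi$ satisfies the hypotheses of [8, Theorem 3.4] with $\rho=1$.

The restriction $m\ge2$ is needed. On $\mathbb R$ every polyhedral family has fixed directions, and Theorem 3.1 applies.

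We next show that the order $1/\varepsilon$ is sharp.

**THEOREM 3.5.** *Let $r>0$, $0<\varepsilon\le R$ and $\tau=2R/\varepsilon$. There is a mapping $\Sigma$ from $\{f\in\Gamma(\mathbb R^m):\operatorname{dom}f\subset B_R\}$ to the max-affine functions with slopes in one finite set, such that $\|J_{\Sigma f}z-J_fz\|\le\varepsilon$ for $z\in B_r$ and*
$$d(\Sigma f_1,\Sigma f_2)\le d(\tau f_1,\tau f_2)\le\frac{2R}\varepsilon\,d(f_1,f_2).$$

PROOF. Put $\hat f=f+\|\cdot\|^2/(2\tau)$ and $k_f=\hat f^*-\hat f^*(0)$. Then $\nabla k_f(p)=J_{\tau f}(\tau p)$. So $k_f$ is $R$-Lipschitz, and
$$\operatorname{Lip}(k_{f_1}-k_{f_2})=d(\tau f_1,\tau f_2).\tag{3.11}$$
If $x=J_{\hat f}z$, then $x=J_f(z-x/\tau)$. Hence $d(\hat f,f)\le R/\tau=\varepsilon/2$. Let $Q$ be a cube containing $B_{r+R}$. For $z\in B_r$, the point $J_{k_f}z=z-J_{\hat f}z$ lies in $Q$, so it equals $J_{k_f+I_Q}z$.

Let $0<s<1$, let $\omega$ be a smooth probability density supported in $B_s$, and put $Q'=Q+B_1$. Approximate $\omega$ in $C^2(Q-Q')$ by a polynomial $\pi$. For Lipschitz functions $k$ with $k(0)=0$, define
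$$\mathcal Lk(p)=\int_{Q'}k(q)\pi(p-q)\,dq.$$
If the approximation is close enough, then $\mathcal Lk-k*\omega$, its gradient and its Hessian are bounded on $Q$ by $s\operatorname{Lip}(k)$.

The polynomials $v_f=\mathcal Lk_f+sR\|\cdot\|^2$ form a bounded subset of a finite-dimensional space, and their Hessians are at least $sRI$ on $Q$. Their closed convex hull is a compact subset of the open convex set of polynomials in this space with positive definite Hessian on $Q$. It therefore lies in a polytope contained in that open set. Triangulate the polytope, with vertices $v_j$ and piecewise affine barycentric coordinates $\lambda_j$. Then $v_f=\sum_j\lambda_j(v_f)v_j$, and for some $C'>0$,
$$\sum_j|\lambda_j(v_{f_1})-\lambda_j(v_{f_2})|\le C'\operatorname{Lip}(k_{f_1}-k_{f_2}).$$

Let $\hat v_j$ be the maximum of the tangents to $v_j$ at the points of a finite net in $Q$. By strong convexity, the contact point of a tangent active at $p$ tends to $p$, uniformly on $Q$, as the net is refined. We may therefore arrange that
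$$\sup_Q|\hat v_j-v_j|\le s,\qquad\operatorname{Lip}_Q(\hat v_j-v_j)\le s/C'.$$
Put
$$\hat k_f=\frac1{1+2s}\sum_j\lambda_j(v_f)\hat v_j,\qquad\Sigma f=(\hat k_f+I_Q)^*.$$
The functions $\hat k_f$ are convex, and they are affine on the polytopes of one finite subdivision of $Q$. So $\Sigma f$ is max-affine, with slopes among the vertices of this subdivision.

The preceding estimates give
$$\operatorname{Lip}_Q(\hat k_{f_1}-\hat k_{f_2})\le\frac{(1+s)+s}{1+2s}\operatorname{Lip}(k_{f_1}-k_{f_2}).$$
Conjugation preserves $d$, so the asserted inequalities follow from (3.11) and Lemma 2.1. Finally, $\sup_Q|\hat k_f-k_f|\to0$ as $s\to0$, uniformly in $f$. For small $s$, Lemma 2.1(b) gives $\|J_{\Sigma f}z-J_{\hat f}z\|\le\varepsilon/2$ on $B_r$. ∎

**REMARK 3.3.** For the family $f_t$ and $\varepsilon\le1/20$, the infimum of the constants attainable with fixed directions under (3.10) thus lies between $1/(17\varepsilon)$ and $2\sqrt2/\varepsilon$. With moving directions, Theorem 3.1 attains $\sqrt2$ at every accuracy.

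If $f$ is an indicator function, then $\tau f=f$. So for $\phi(\cdot,y)=I_{K(y)}$ with uniformly bounded sets $K(y)\subset\mathbb R^m$, Theorem 3.5 gives fixed slopes with no loss in $\mu$. Among problems with uniformly bounded domains, the obstruction therefore occurs only for mixed ones.

Our last result shows that the loss of (2.2) can affect the iteration itself.

**THEOREM 3.6.** *Let $H=\mathbb R^m$ with $m\ge2$, $\rho=1$ and $\phi(\cdot,y)=f_{y_1/10}$. Let $\{\psi_t:t\in\mathbb R\}$ be polyhedral functions with fixed directions that satisfy (3.10) with $0<\varepsilon\le10^{-4}$. Suppose that $t\mapsto J_{\psi_t}z$ is continuous for each $z$. Then there are affine mappings $g$ and $F$ such that (2.3) holds for $\phi$ with $\theta<1/3$, while the mapping (2.4) formed with $\psi_{y_1/10}$ in place of $\phi(\cdot,y)$ has two fixed points or an orbit of period two.*

PROOF. The quotient
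$$q(z,s,t)=\frac{J_{\psi_s}z-J_{\psi_t}z}{10(s-t)},\qquad z\in\mathbb R^m,\ -1\le t<s\le1,$$
is continuous on a connected set. We have $\|q(0,1,-1)\|\le\varepsilon/10$, and $\sup\|q\|>50$ by Theorem 3.4.

If the first coordinate $q_1$ takes one of the values $\pm1$, choose such a point $(z,s,t)$ and put $v=q_1q$ and $G=I$. Otherwise $|q_1|<1$ everywhere. In that case choose a point with $\|q\|\ge50$ and put
$$v=q+(1-q_1)\mathbf e_1,\qquad G=I+(q-v)v^T/\|v\|^2.$$
In both cases
$$v_1=1,\qquad\|G-I\|\le1/25,\qquad v-Gv+q=\pm v.$$

Let $g(x)=Gx-c$ and $F(x)=g(x)-z$, where $c\in\mathbb R^m$ is still to be chosen. Then $\theta\le\sqrt2/10+3/25<1/3$. The discretized mapping is
$$\widetilde\Phi(x)=x-Gx+c+J_{\psi_{x_1/10}}z.$$
Put $x'=10t\,\mathbf e_1$ and $x''=x'+10(s-t)v$. Then $x''\ne x'$ and
$$\widetilde\Phi(x'')-\widetilde\Phi(x')=\pm(x''-x').$$
With the plus sign, choose $c$ so that $\widetilde\Phi(x')=x'$; then $x''$ is fixed as well. With the minus sign, choose $c$ so that $\widetilde\Phi(x')=x''$; then $\widetilde\Phi(x'')=x'$. ∎

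**REMARK 3.4.** The cells produced by Theorem 3.1 turn with the parameter, and their combinatorial type may change. Lemma 3.1 allows such changes because it needs only a lower bound on the thickness of the active simplices. This is the property sought in sliver removal [3, 5].

## REFERENCES

[1] E.M. Bednarczuk and K.E. Rutkowski, *On Lipschitz continuity of projections onto polyhedral moving sets*, arXiv:1909.13715.

[2] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin (1998).

[3] J.-D. Boissonnat, R. Dyer and A. Ghosh, *Delaunay stability via perturbations*, arXiv:1310.7696.

[4] P. Choné and H. Le Meur, *Non-convergence result for conformal approximation of variational problems subject to a convexity constraint*, Numer. Funct. Anal. Optim. **22** (2001), 529–547.

[5] S.-W. Cheng, T.K. Dey, H. Edelsbrunner, M.A. Facello and S.-H. Teng, *Sliver exudation*, J. ACM **47** (2000), 883–904.

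[6] X.P. Ding, *Perturbed proximal point algorithms for generalized quasivariational inclusions*, J. Math. Anal. Appl. **210** (1997), 88–101.

[7] A. Hassouni and A. Moudafi, *A perturbed algorithm for variational inclusions*, J. Math. Anal. Appl. **185** (1994), 706–712.

[8] J.U. Jeong, *Perturbed proximal point algorithms for generalized mixed variational inequalities*, East Asian Math. J. **18** (2002), 95–109.

[9] J.E. Kelley, *The cutting-plane method for solving convex programs*, J. Soc. Indust. Appl. Math. **8** (1960), 703–712.

[10] J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France **93** (1965), 273–299.

[11] J. Rieger, *Galerkin approximations to the space of convex bodies by polytopes in nondegenerate V-representation*, arXiv:2608.26615.

[12] N.D. Yen, *Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint*, Math. Oper. Res. **20** (1995), 695–708.
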